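\documentclass[12pt, a4paper]{article}
\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bproof}{\noindent\textbf{Proof.} }
\newcommand{\eproof}{\hfill$\blacksquare$\medskip}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{A Short Proof of the Exponential Lower Bound for Knapsack under the Adaptive BT Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The BT model of Alekhnovich et al.\ describes greedy, backtracking and simple dynamic programming algorithms. Li, Liu, Peng, Sun and Zhu showed that exact adaptive BT algorithms for Knapsack, with $n$ items and a large enough capacity $N$, need time $\Omega(2^{(2-\epsilon)n/3}/\sqrt n)$. Li and Liu later raised the exponent to about $0.694n$. In this note we give a shorter proof, in which the adversary supplies only the last two items. It yields the stronger bound $\Omega(2^{0.918n})$ for every $N\ge n^23^n$, and the bound $\Omega((1/\epsilon)^{0.579})$ for adaptive BT algorithms with approximation ratio $1-\epsilon$. A separate extension gives $2^{n-O(n^{1/3})}$ for exact adaptive BT algorithms when $N\ge n^33^{n+1}$, so the best possible exponent in this model is $(1-o(1))n$.
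\end{abstract}

\section{Introduction}

Exponential lower bounds for NP-complete problems are out of reach for general algorithms, but they can be proved for restricted ones. Alekhnovich et al.\ \cite{ABBIMP} introduced the BT model for this purpose, and showed that exact adaptive BT algorithms for Knapsack need time $\Omega(2^{n/2}/\sqrt n)$ when the capacity is large. By changing the parameters of that proof, Li, Liu, Peng, Sun and Zhu \cite{LLPSZ} obtained $\Omega(2^{(2-\epsilon)n/3}/\sqrt n)$, and they asked for the best possible bound. Li and Liu \cite{LL} optimized the parameters and reached $\Omega(2^{(0.694-\epsilon)n}/\sqrt n)$, the strongest earlier bound that we know of.

These proofs share three stages. First the algorithm reads some items in general position. Then, for each subset of a fixed size, the adversary builds linearly many filler items, keeping them in general position while steering their running sum. Finally it adds a pair of items that fills the knapsack exactly.

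In this note we remove the middle stage. We draw the weights from an interval whose endpoints have ratio slightly above $2$, and let the algorithm read all but two of the items. We then select subsets by weight instead of by size, and take those that a single pair can complete. Every ordering of the items has such a subset as a prefix, so there are many of them. No parameters have to be optimized, and the resulting bound is stronger.

The general-position rule, the final pair and the passage to approximation algorithms come from \cite{ABBIMP} and are also used in \cite{LLPSZ}. We merge the two deletion rules used there into one by treating the capacity as an extra item. Counting prefixes of orderings is the idea of Lubell's proof of Sperner's theorem \cite{Lubell}. Our proofs do not depend on any result of these papers.

\section{A Brief Look at the BT Model}

We recall the part of the model of \cite{ABBIMP} that we need.

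\subsection{Adaptive BT algorithms}

An instance is a set of $n$ items from a domain $D$, and each item has to be accepted or rejected. An \emph{adaptive BT algorithm} consists of ordering functions $r^j$ and choice functions $c^j$ for $0\le j<n$. These functions are arbitrary, and may depend on $n$ and on the capacity of the knapsack.

Suppose that the items $p_1,\dots,p_j$ have been read. Then $r^j(p_1,\dots,p_j)$ is an ordering of $D$, and $p_{j+1}$ is the first unread item of the instance in this ordering. Given $p_1,\dots,p_{j+1}$ and a sequence of decisions on $p_1,\dots,p_j$, the function $c^j$ lists the decisions on $p_{j+1}$ that are to be explored.

The explored sequences of decisions form the \emph{computation tree}. We identify a node of depth $j$ with its set of accepted items, and write $T_j$ for the family of these sets. The output is the best feasible member of $T_n$, and the algorithm is \emph{exact} if this is always optimal. The \emph{width} is the largest value of $|T_j|$ over all $j$ and all instances. It is a lower bound on the time complexity.

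\subsection{Indispensable sets}

Following \cite{ABBIMP}, we view the algorithm as a solver playing against an adversary who chooses the instance. Fix a sequence $p_1,\dots,p_m$ and let $P=\{p_1,\dots,p_m\}$. A set $Q\subseteq P$ is \emph{indispensable} if there is an instance on which the solver begins by reading $p_1,\dots,p_m$, and whose optimal solutions all meet $P$ in exactly $Q$.

The family $T_m$ is the same for all instances on which the solver begins in this way, and each member of $T_n$ meets $P$ in a member of $T_m$. Hence, for an exact algorithm, $T_m$ contains every indispensable set, and the width is at least the number of these sets.

\section{Lower Bounds for Knapsack}

We write $\sum S$ for the sum of the elements of $S$. It is enough to treat the special case of Knapsack in which the value of each item equals its weight.

\medskip
\noindent\textbf{Simple Knapsack Problem $(n,N)$}

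\noindent Input: $n$ non-negative integer weights and a positive integer capacity $N$.

\noindent Output: a set of items of largest total weight, subject to that total being at most $N$.

\medskip
Our hard instances have distinct positive weights, so we identify an item with its weight.

\subsection{Exact algorithms}

The main theorem of \cite{LLPSZ} is the following. We round $(2-\epsilon)n/6$ down when it is not an integer.

\begin{theorem}[\cite{LLPSZ}]\label{old}
Let $0<\epsilon\le 1/2$ and $h=\lfloor(2-\epsilon)n/6\rfloor$. For all sufficiently large $N$, every exact adaptive BT algorithm for Simple Knapsack $(n,N)$ has time complexity at least
\[
\binom{2h}{h}=\Omega\bigl(2^{(2-\epsilon)n/3}/\sqrt n\bigr).
\]
\end{theorem}

We prove a stronger statement.

\begin{theorem}\label{main}
Let $n\ge4$, $k=\lfloor (n-1)/3\rfloor$ and $N\ge n^23^n$. Every exact adaptive BT algorithm for Simple Knapsack $(n,N)$ has width at least
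\[
\binom{n-2}{k}=\Omega\bigl((27/4)^{n/3}/\sqrt n\bigr)=\Omega(2^{0.918n}).
\]
\end{theorem}

The asymptotic form comes from Stirling's formula. Theorem~\ref{old} follows for every $n$ and $\epsilon$. It is trivial if $h=0$. Otherwise $3h<n$ gives $1\le h\le k$, and so $\binom{n-2}{k}\ge\binom{2k}{k}\ge\binom{2h}{h}$.

\medskip
\bproof Put
\[
U=3^n,\qquad b=\frac{N}{k+1},\qquad I=\Z\cap\Bigl[\frac b2-2U,\;b\Bigr],\qquad L=(k-1)b+2U.
\]
Since $n^2\ge(3k+1)^2\ge 8k(k+1)$, we have $b\ge 8kU$. In particular $I$ consists of at least $2U$ positive integers. For a set $S$ of integers, let
\[
F(S)=\Bigl\{\sum A-\sum B : A,B\subseteq S\Bigr\}
\]
be its set of \emph{signed sums}. It contains $S$ and has at most $3^{|S|}$ elements.

\step{Step 1. The solver reads $n-2$ items.}
Let $S_0=\{N\}$. For $j=1,\dots,n-2$, let $p_j$ be the first element of $I\setminus F(S_{j-1})$ in the ordering $r^{j-1}(p_1,\dots,p_{j-1})$, and let $S_j=S_{j-1}\cup\{p_j\}$. Such an element exists because $|F(S_{j-1})|<U$. Write $P=\{p_1,\dots,p_{n-2}\}$ and $F=F(P\cup\{N\})$, so that $|F|\le 3^{n-1}$. We note two facts.

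\begin{itemize}
\item[(a)] \emph{Different subsets of $P\cup\{N\}$ have different sums.} Otherwise, after cancelling common terms, some member of the list $N,p_1,p_2,\dots$ would be a signed sum of the members before it.

\item[(b)] \emph{On an instance made of $P$ and further items from $I\setminus F$, the solver begins by reading $p_1,\dots,p_{n-2}$.} Indeed, once it has read $p_1,\dots,p_{j-1}$, all unread items lie in $I\setminus F(S_{j-1})$, and $p_j$ comes first in that set.
\end{itemize}

Call $Q\subseteq P$ \emph{good} if $L\le\sum Q<L+b$.

\step{Step 2. Every good set is indispensable.}
Let $Q$ be good and put $t=N-\sum Q$. Then $b-2U<t\le 2b-2U$, so every integer $x$ with $|x-t/2|\le U$ lies in $I$. There are at least $2U$ such integers, and at most $2|F|+1<2U$ of them satisfy $x\in F$, $t-x\in F$ or $x=t/2$. Hence there are distinct $x,y\in I\setminus F$ with $x+y=t$.

In the instance $P\cup\{x,y\}$, the solution $Q\cup\{x,y\}$ has weight $N$. Let $Q'\cup R$ be any solution of weight $N$, with $Q'\subseteq P$ and $R\subseteq\{x,y\}$. Since $\sum R=N-\sum Q'\in F$, the set $R$ is not a singleton. Since $\sum Q'\ne N$ by (a), it is not empty. So $R=\{x,y\}$, and $Q'=Q$ by (a). The optimum is therefore unique, and $Q$ is indispensable by (b).

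\step{Step 3. There are many good sets.}
Put $m=n-2\ge 3k-1$. Any $k-1$ items of $P$ weigh less than $L$ in total, while any $2k-1$ weigh at least
\[
(2k-1)\Bigl(\frac b2-2U\Bigr)=L+\frac b2-4kU\ge L .
\]
So in each of the $m!$ orderings of $P$, the shortest prefix of weight at least $L$ has between $k$ and $2k-1\le m-k$ items. This prefix is good, because its last item weighs at most $b$. A set of size $j$ with $k\le j\le m-k$ is a prefix of $j!\,(m-j)!\le k!\,(m-k)!$ orderings. Hence there are at least $\binom mk$ good sets.
\eproof

\subsection{Approximation algorithms}

For approximation ratio $1-\epsilon$, Alekhnovich et al.\ \cite{ABBIMP} proved the bound $\Omega((1/\epsilon)^{1/3.17})$. It was improved as follows.

\begin{theorem}[\cite{LLPSZ}]\label{oldapprox}
Every adaptive BT algorithm for Simple Knapsack with approximation ratio $1-\epsilon$ has time complexity $\Omega((1/\epsilon)^{1/2.38})$.
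\end{theorem}

The same reduction, applied to Theorem~\ref{main}, raises the exponent from about $0.420$ to $0.579$.

\begin{theorem}\label{approx}
For every sufficiently small $\epsilon>0$ there are $n=O(\log(1/\epsilon))$ and $N<1/\epsilon$ such that every adaptive BT algorithm for Simple Knapsack $(n,N)$ with approximation ratio $1-\epsilon$ has width $\Omega((1/\epsilon)^{0.579})$.
\end{theorem}

\bproof Take the largest $n$ with $n^23^n<1/\epsilon$, and let $N=n^23^n$. A non-optimal solution has value at most $\mathrm{OPT}-1<(1-\epsilon)\mathrm{OPT}$, since $\mathrm{OPT}\le N<1/\epsilon$. So the algorithm is exact, and its width is $\Omega((27/4)^{n/3}/\sqrt n)$ by Theorem~\ref{main}. The claim follows from $1/\epsilon\le(n+1)^23^{n+1}$ and $\frac13\log_3(27/4)>0.579$.
\eproof

As in \cite{LLPSZ}, the bound extends to any larger number of items if dummy items of weight $0$ are allowed. In Step 1 the solver may then read a dummy whenever it prefers one, and we count nodes at the depth where $p_{n-2}$ is read.

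\subsection{A nearly optimal bound for exact algorithms}

This subsection is not needed for Theorems~\ref{old}--\ref{approx}. It shows that allowing the adversary a few filler items again brings the bound close to the trivial upper bound $2^n$ on the width.

\begin{theorem}\label{near}
For all sufficiently large $n$ and all $N\ge n^33^{n+1}$, every exact adaptive BT algorithm for Simple Knapsack $(n,N)$ has width at least $2^{n-O(n^{1/3})}$.
\end{theorem}

\bproof Put $s=\lceil n^{1/3}\rceil$, $m=n-s$, $k=\lfloor (s-1)m/(2s-1)\rfloor$, $U=3^n$ and
\[
b=\frac{N}{k+s-1},\qquad I=\Z\cap\Bigl[\frac{s-1}{s}\,b-2sU,\;b\Bigr],\qquad L=(k-1)b+s^2U .
\]
Then $b\ge3n^2U$, and $I$ consists of at least $2U$ positive integers. Run Step 1 for $m$ rounds to obtain $P=\{p_1,\dots,p_m\}$. As before, call $Q\subseteq P$ good if $L\le\sum Q<L+b$.

Let $Q$ be good and put $a=(N-\sum Q)/s$. Then $\frac{s-1}{s}b-sU<a\le b-sU$, so every integer within $sU$ of $a$ lies in $I$. Choose a set $Z$ of $s-2$ integers one at a time, each within $U$ of $a$, and none a signed sum of $N$, the items of $P$ and the earlier choices. This is possible because there are always fewer than $U$ signed sums. The set $S=P\cup Z\cup\{N\}$ has $n-1$ elements, and its subsets have different sums as in (a).

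The number $t=N-\sum Q-\sum Z$ satisfies $|t/2-a|\le(s-2)U/2$, so every integer within $U$ of $t/2$ lies in $I$. Step 2, with $P\cup Z$ and $Q\cup Z$ in place of $P$ and $Q$, now gives $x,y\in I\setminus F(S)$ such that $Q\cup Z\cup\{x,y\}$ is the unique optimum of $P\cup Z\cup\{x,y\}$. The solver reads $P$ first, as in (b), so $Q$ is indispensable.

Any $k-1$ items of $P$ weigh less than $L$. The choice of $k$ gives $\frac{s-1}{s}(m-k)\ge k$, so any $m-k$ items weigh at least $kb-2n^2U\ge L$. The count in Step 3 therefore gives at least $\binom mk$ good sets.

Finally, $k/m=1/2-O(1/s)$. Let $H$ be the binary entropy function. The standard estimates $\binom mk\ge 2^{mH(k/m)}/(m+1)$ and $H(1/2-\delta)=1-O(\delta^2)$ give
\[
\log_2\binom mk\ge n-s-O(n/s^2)-\log_2(n+1)=n-O(n^{1/3}).
\]
\eproof

\section{Discussion}

Two completing items are enough to prove the lower bounds of \cite{LLPSZ} and \cite{LL}, with a larger exponent. For exact algorithms, Theorem~\ref{near} answers the question of \cite{LLPSZ} up to a subexponential factor: the optimal width of an adaptive BT algorithm for Knapsack is $2^{(1-o(1))n}$.

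We have not determined whether the width must be $2^n/n^{O(1)}$, nor the best exponent of $1/\epsilon$ for approximation algorithms. Our argument also uses the fact that all branches read the items in the same order, so it does not cover fully adaptive BT algorithms, whose orderings may depend on earlier decisions.

\end{document}
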